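# The Minimax Error of Many-Class Gaussian Classification with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting minimax error of supervised classification among $K$ equidistant Gaussian classes whose common covariance is completely unknown. Each class has a fixed number $m$ of training samples, and the dimension $d$ is proportional to the sample size $n=mK$. The limit is an explicit function of $d/n$, $m$ and the class separation, and polynomial-time classifiers built from nested least-squares fits approach it. We also find the limiting error of the best affine-invariant classifier. For $d<n$, least squares is asymptotically minimax at all noncritical separations if and only if $K\le d(1-d/n)$ to first order. With more classes, there is a range of separations in which every affine-invariant classifier, including linear discriminant analysis, has accuracy tending to zero, while the minimax accuracy stays positive and can be arbitrarily close to one.

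## I. Introduction

Face, speaker and species recognition involve many classes, few labeled examples of each, and high-dimensional features with unknown correlations. When nothing is known about these correlations, it is natural to use a classifier that is unaffected by affine changes of coordinates. Linear discriminant analysis (LDA) and least-squares regression on class indicators are the standard examples. However, the Hunt–Stein theorem does not apply to the affine group, so it gives no guarantee that invariant rules have the best worst-case performance.

We ask how well an arbitrary classifier can do in this setting, and how much is lost by insisting on invariance. We consider equidistant Gaussian classes and let the number of classes, the dimension and the sample size grow proportionally.

There are two main results. 1) *The exact limit:* we compute the limiting minimax error over all classifiers and all covariance matrices, except at one critical separation where it jumps. 2) *The cost of invariance:* affine invariance costs nothing up to an explicit number of classes. Beyond that number, it can reduce a constant accuracy to zero.

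## II. Related Results from Discriminant Analysis

For two Gaussian classes, Das Gupta [1] proved that the maximum likelihood rule is minimax when the covariance is known. For unknown covariance, his minimax result is restricted to invariant rules. Kiefer and Schwartz [2] proved admissibility of invariant classification procedures for any number of classes, which does not imply minimaxity.

In covariance estimation, James and Stein [3] showed that rules invariant only under triangular maps can beat all fully invariant rules. In contrast, Giri and Kiefer [4] used the triangular group to show that Hotelling's fully invariant test is locally minimax. We use the same group. The density proportional to $(1-t)^{-2}$ that appears below is the continuum version of their least favorable weights.

In the proportional regime, the errors of particular classifiers are well understood. Wang and Jiang [5] and Dobriban and Wager [6] treat two-class LDA and its regularized versions. Thrampoulidis, Oymak and Soltanolkotabi [7] treat least squares with a fixed number of classes. Abramovich and Pensky [8] give separation conditions for feature selection and classification with a growing number of classes. These works do not identify a limiting minimax error over all covariances, and we know of no such result for many classes.

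Rohban et al. [9] proved that the two-class minimax error tends to $1/2$ when $n/d\to0$. They take the worst case over a parameter set of constant Bayes error and bound it using a rotation-invariant prior on the means. We use both devices.

Our lower bound also uses the second-moment method [10], an Arimoto-type strong converse [11], and integration by parts on the orthogonal group, as in [12]. Averaging nested least-squares fits is familiar from regression [13].

## III. Problem Formulation

**Gaussian classes:** Class $k\in\{1,\dots,K\}$ has distribution $\mathcal N(\mu_k,\Sigma)$ on $\mathbb R^d$, where $\Sigma\succ0$. Write $\theta=(\mu_1,\dots,\mu_K,\Sigma)$. The training set has $m\ge1$ independent samples from each class, so $n=mK$. An independent test point has a uniformly distributed label $Y_0$.

**Classification rules:** A classifier $\hat y$ is a measurable, possibly randomized, map from the labeled training set and the test point to a label. It is *affine invariant* if applying any one invertible affine map to all $n+1$ points leaves its output distribution unchanged almost everywhere. The *least-squares classifier* regresses each class indicator on the features and an intercept, and selects the class with the largest prediction. This classifier and LDA are affine invariant whenever they are defined.

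**Parameter set:** We fix all Mahalanobis distances, and hence the Bayes error:
$$
\Theta(\Delta)=\{\theta:\ \|\Sigma^{-1/2}(\mu_k-\mu_l)\|=\Delta\text{ for all }k\ne l\}.
$$
Classifiers may depend on $\Delta$. Throughout, $r^2=\Delta^2/2$.

**Error probabilities:** The minimax error is
$$
P_e^{\star}=\inf_{\hat y}\sup_{\theta\in\Theta(\Delta)}\Pr\nolimits_\theta(\hat y\ne Y_0).
$$
We write $P_e^{\rm aff}$ for the same infimum restricted to affine-invariant classifiers.

**Goal:** We seek the limits of $P_e^\star$ and $P_e^{\rm aff}$ when $m$ is fixed, $K\to\infty$, $d\ge K$, and
$$
\frac dn\to\gamma\in[1/m,\infty),\qquad
\frac{\Delta^4}{8K\log K}=\frac{mr^4}{2n\log K}\to\lambda\in(0,\infty).\tag{1}
$$
Under (1), the Bayes error is at most $Ke^{-\Delta^2/8}$ and tends to zero.

## IV. Main Results

Define
$$
\kappa_0=\begin{cases}\gamma(1-\gamma),&\gamma<1,\\ \gamma-1,&\gamma\ge1,\end{cases}
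\qquad
\lambda_0=\frac{\gamma}{(1-\gamma)_+}\in(0,\infty].
$$
For $0<\kappa\le\gamma$, put $s=1-\sqrt{\gamma-\kappa}$ and
$$
J(\kappa)=\begin{cases}1/\lambda_0,&\kappa\le\kappa_0,\\[1mm]
\dfrac1{\kappa^2}\left(\dfrac{4s^3-(1-\gamma)_+^3}{3}-s^4\right),&\kappa>\kappa_0.\end{cases}
$$

**Theorem 1.** Assume (1) and $\lambda\ne\lambda_0$. Then
$$
\lim P_e^\star=\min\{1,m\kappa_\star\},\qquad
\kappa_\star=\sup\{\kappa\in(0,\gamma]:\lambda J(\kappa)<1\},
$$
where $\sup\emptyset=0$. Polynomial-time classifiers come within any fixed positive tolerance of this limit.

**Theorem 2.** Assume (1). If $\lambda<\lambda_0$, then $P_e^{\rm aff}\to1$. If $\lambda>\lambda_0$, the error of the least-squares classifier tends to zero uniformly over $\Theta(\Delta)$.

**Corollary 1.** The limits of $P_e^{\rm aff}$ and $P_e^\star$ agree for every $\lambda\ne\lambda_0$ if and only if $1/m\le\kappa_0$. If $1/m>\kappa_0$, the interval $1/J(1/m)<\lambda<\lambda_0$ is nonempty, and throughout it
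$$
\lim P_e^\star<1=\lim P_e^{\rm aff}.
$$

**Corollary 2.** The minimax error tends to one for every $\lambda\in(0,\infty)$ if and only if $\gamma\ge1+1/m$.

All four statements are proved in Section VI.

## V. Discussion

The formula can be read as follows. Reveal the features one at a time. Since the covariance is arbitrary, feature $i$ may contain any linear combination of the earlier features. Removing that combination leaves a fraction $(1-i/n)_+$ of the degrees of freedom in the sample. If a class spreads its signal over positions $t=i/n$ with density $p$, the information available for recognizing it is proportional to
$$
\int_0^\gamma(1-t)_+^2\,p(t)^2\,dt.\tag{2}
$$

An adversary therefore prefers late features. However, equidistant means point in essentially orthogonal directions, so $\kappa n$ classes can share a density $p$ only if $p\le1/\kappa$. The value $J(\kappa)$ is the minimum of (2) under this cap, and $\kappa_\star n$ is the number of classes for which there is room to hide. An affine-invariant rule cannot benefit from the cap. Its accuracy on each class is constant over $\Theta(\Delta)$, so it fails on every class that could be hidden.

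The following table illustrates Corollary 1 for $m=2$. In each listed interval, every affine-invariant classifier has error tending to one.

| $\gamma$ | Interval of $\lambda$ (decimals rounded) | Minimax limit as $\lambda$ approaches the upper end |
|---|---|---|
| $0.5$ | $(6/7,\ 1)$ | $0.5$ |
| $0.9$ | $(5.25,\ 9)$ | $0.18$ |
| $1$ | $(9.56,\ \infty)$ | $0$ |
| $1.25$ | $(86.7,\ \infty)$ | $0.5$ |

Two further consequences are worth noting.

- **Vanishing error:** Least squares reaches the optimal threshold $\lambda_0$ for error tending to zero. Invariance is costly only below that threshold.
- **Impossibility:** At the scale (1), invariant rules fail for every $\lambda$ once $d\ge n$. For unrestricted rules, the corresponding boundary is $d=n+K$ to first order.

## VI. Proofs

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Positive constants $c,C$ do not depend on $n$ or $\theta$. By (1), $r^2\asymp\sqrt{n\log n}$. We use the following standard facts [14], [15].

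- **(F1)** With probability at least $1-2e^{-x^2/2}$, the singular values of a $D\times q$ standard Gaussian matrix, $q\le D$, lie in $[\sqrt D-\sqrt q-x,\sqrt D+\sqrt q+x]$.
- **(F2)** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2L^2)}$. For a Haar element of $SO(D)$, with the Frobenius metric, the bound is $2e^{-cDx^2/L^2}$.
- **(F3)** If $\zeta$ is uniform on the unit sphere of $\mathbb R^D$ and $\|v\|\le1$, then $\Pr(v^\top\zeta>x)\le e^{-Dx^2/2}$ for $x>0$.

### A. Proof of Theorem 1: the extremal density

Both bounds use the same density on $[0,\gamma]$. For $\kappa>\kappa_0$, set
$$
p_\kappa(t)=\kappa^{-1}\min\{1,s^2/(1-t)_+^2\}.
$$
For $\kappa\le\kappa_0$, set $p_\kappa(t)=(1-\gamma)/(\gamma(1-t)^2)$ if $\gamma<1$, and let $p_\kappa$ be uniform on $[1,\gamma]$ if $\gamma>1$. In all cases, put $h_\kappa(t)=(1-t)_+^2p_\kappa(t)$.

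**Lemma 1.** The function $p_\kappa$ is a probability density bounded by $1/\kappa$, the function $h_\kappa$ is nonincreasing, and
$$
\int_0^\gamma(1-t)_+^2p_\kappa^2\,dt=\frac1\kappa\int_{\gamma-\kappa}^{\gamma}h_\kappa\,dt=J(\kappa).\tag{3}
$$
Moreover, $J$ is continuous, $J(0+)=1/\lambda_0$, and $J$ is strictly increasing on $(\kappa_0,\gamma]$.

*Proof.* For $\kappa\le\kappa_0$, we have $h_\kappa\equiv1/\lambda_0$ and $\max p_\kappa=1/\kappa_0$, which gives the first assertions.

Let $\kappa>\kappa_0$. Splitting integrals at $t=1-s$ gives
$$
\kappa\int p_\kappa=s(1-s)+(\gamma-1+s)=\kappa,\qquad
\kappa^2\int h_\kappa p_\kappa=s^3(1-s)+\frac{s^3-(1-\gamma)_+^3}{3}.
$$
The function $\kappa h_\kappa=\min\{s^2,(1-t)_+^2\}$ is constant on $[0,1-s]$. On $[1-s,\gamma]$, the density $p_\kappa$ agrees with the uniform density on $[\gamma-\kappa,\gamma]$. Thus $h_\kappa$ has the same mean under both densities, proving (3).

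Differentiation gives $(\kappa^2J)'=2s^2$. Hence $J'=2(s^2-\kappa J)/\kappa^2$, which is positive because $\kappa J=\int\kappa h_\kappa p_\kappa<s^2$. Continuity at $\kappa_0>0$ follows by substitution. If $\gamma=1$, then $J\le s^2/\kappa\le s\to0$ as $\kappa\to0$. ∎

This also justifies the description of $J$ in Section V. Every density $p\le1/\kappa$ has $\int h_\kappa p\ge J(\kappa)$, so Cauchy–Schwarz bounds (2) below by $J(\kappa)$.

We will prove the following two statements.

**(L)** Suppose $0<\kappa<1/m$ and $\lambda J(\kappa)<1$. For any sequence of classifiers and any sets $\mathcal S$ of $\lfloor\kappa n\rfloor$ classes,
$$
\inf_{\theta\in\Theta(\Delta)}\Pr\nolimits_\theta(\hat y=Y_0\mid Y_0\in\mathcal S)\to0.
$$

**(U)** Suppose $0<\kappa\le\gamma$ and $\lambda J(\kappa)>1$. Then a polynomial-time classifier has worst-case error at most $m\kappa+o(1)$.

Statement (L) gives $\liminf P_e^\star\ge m\kappa$ for every positive $\kappa<\min\{\kappa_\star,1/m\}$. If $m\kappa_\star\ge1$, this proves the theorem. Otherwise $\kappa_\star<\gamma$, and Lemma 1 and $\lambda\ne\lambda_0$ imply $\lambda J(\kappa)>1$ for all $\kappa\in(\kappa_\star,\gamma]$. Statement (U) then gives the matching upper bound.

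### B. Proof of Theorem 1: the lower bound (L)

We put a prior on $\Theta(\Delta)$ and compare it with a Gaussian prior whose likelihood is explicit. The comparison loses a large factor. We absorb this factor by asking the classifier to label many test points correctly at once.

**The means.** Write $p=p_\kappa$. Divide $[0,\gamma]$ into $B$ equal intervals $I_b$, and let $\bar p$ equal the average of $p$ on each interval. By (3), we can fix $B$ large, $\eta\in(0,1)$ small, and $\vartheta<1$ so that
$$
\lambda\int_0^\gamma\big((1-t)_++\eta\big)^2\bar p(t)^2\,dt<\vartheta.\tag{4}
$$

Divide the coordinates into $B$ consecutive blocks of sizes $d_b=d/B+O(1)$. Call $\mathcal S$ group 1 and its complement group 2. Their sizes $K_1,K_2$ are both of order $n$.

Choose an injection from classes to coordinates that sends $n_{bg}$ classes of group $g$ into block $b$, with
$$
n_{b1}/n\to\kappa\int_{I_b}p.
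$$
This is possible because $\kappa p\le1$ and $K\le d$. Let $A$ be the $d\times K$ zero-one matrix of the injection, with blocks $A_{bg}$.

Under the *Haar prior*, set
$$
\delta=r\,\operatorname{diag}(O_1,\dots,O_B)\,A\,\operatorname{diag}(V_1,V_2),
$$
where $O_b\in O(d_b)$ and $V_g\in SO(K_g)$ are independent Haar matrices. The columns $\delta_k$ are orthogonal and have length $r$, so their pairwise distances equal $\Delta$.

Under the *Gaussian prior*, the entries of $\delta$ are independent centered Gaussians, with variance
$$
\sigma_{bg}^2=\frac{r^2n_{bg}}{d_bK_g}=O\big(\sqrt{\log n/n}\big)
$$
in block $(b,g)$. In particular, $\sigma_{b1}^2=(r^2/n)(\bar p|_{I_b}+o(1))$.

**The covariance.** Under both priors, independently draw a strictly lower triangular matrix $\beta$ with independent entries $\beta_{il}\sim\mathcal N(0,\tau_i^2)$ for $l<i$, where $\tau_i=n^{2i}$. Set
$$
L=(I-\beta)^{-1},\qquad \mu_k=L\delta_k,\qquad\Sigma=LL^\top.
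$$
Under the Haar prior, $\theta\in\Theta(\Delta)$ always.

To compare the priors, we need a moment bound with the correct leading constant.

**Lemma 2.** Let $O$ be Haar on $O(D)$, where $D\ge2$. If $\|M\|\le1$ and $z\ge1$, then
$$
\log\mathbb E e^{z\operatorname{tr}(OM)}\le\frac{z^2\|M\|_F^2}{2D}+\frac{Cz^3}{D}.
$$

*Proof.* Put $W=OM$, $\xi=\operatorname{tr}W$, and $\Gamma=\|M\|_F^2-\operatorname{tr}W^2\in[0,2D]$. For $z\ge0$, let $\mathbb E_z$ denote expectation under the law tilted by $e^{z\xi}$.

Let $\Omega$ range over the matrices $e_je_k^\top-e_ke_j^\top$ with $j<k$. Direct calculation gives
$$
\sum_\Omega\Omega^2=-(D-1)I,\qquad
\sum_\Omega\operatorname{tr}(\Omega W\Omega W)=\|W\|_F^2-\xi^2,
$$
$$
\sum_\Omega\operatorname{tr}(\Omega R)\operatorname{tr}(\Omega R')=\operatorname{tr}(R^\top R')-\operatorname{tr}(RR').
$$
By Haar invariance, the derivative of $f(e^{x\Omega}W)$ at $x=0$ has mean zero. Apply this to $e^{z\xi}$ times each of $\operatorname{tr}(\Omega W)$, $\xi\operatorname{tr}(\Omega W)$ and $\operatorname{tr}(\Omega W^2)$. Summing over $\Omega$ gives
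$$
\begin{aligned}
(D-1)\mathbb E_z\xi&=z\,\mathbb E_z\Gamma,\\
(D-1)\mathbb E_z\xi^2&=\mathbb E_z[(1+z\xi)\Gamma],\\
(D-1)\mathbb E_z\operatorname{tr}W^2&=\|M\|_F^2-\mathbb E_z\xi^2+z\,\mathbb E_z[\operatorname{tr}(W^\top W^2)-\operatorname{tr}W^3].
\end{aligned}
$$
The second identity gives $\mathbb E_z\xi^2\le4(1+zD)$. The third then gives $\mathbb E_z\operatorname{tr}W^2\ge-4-12z$. By the first,
$$
\frac{d}{dz}\log\mathbb Ee^{z\xi}\le\frac{z(\|M\|_F^2+4+12z)}{D-1}.
$$
Integrate and use $\|M\|_F^2\le D$. ∎

**Lemma 3.** Let $G$ be an independent standard Gaussian $d\times K$ matrix. Let $P_{\rm H}$ and $P_{\rm G}$ be the laws of $\sqrt{m+1}\,\delta+G$ under the Haar and Gaussian priors. Then
$$
\int(dP_{\rm H}/dP_{\rm G})^2\,dP_{\rm G}\le\exp(Cn^{3/4}\log n).
$$

*Proof.* Put $z=(m+1)r^2$ and $\nu_{bg}=(m+1)\sigma_{bg}^2$. If $\phi_v$ is the $\mathcal N(0,v)$ density, then
$$
\int\frac{\phi_1(w-x)\phi_1(w-x')}{\phi_{1+\nu}(w)}dw
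=\frac{1+\nu}{\sqrt{1+2\nu}}\exp\left(\omega xx'-\frac{\nu(x^2+x'^2)}{2(1+2\nu)}\right),
$$
where $\omega=(1+\nu)/(1+2\nu)\le1$. The required second moment is the expected product of these expressions over the entries of two independent Haar-prior copies of $\sqrt{m+1}\,\delta$.

Block $(b,g)$ of either copy has squared Frobenius norm exactly $d_bK_g\nu_{bg}$. The factors not involving $xx'$ are therefore deterministic. Expanding in $\nu_{bg}$, their total logarithm is $-\Lambda+O(n^{1/2}\log^{3/2}n)$, where
$$
\Lambda=\frac12\sum_{b,g}d_bK_g\nu_{bg}^2=\sum_{b,g}\frac{z^2n_{bg}^2}{2d_bK_g}.
$$

By Haar invariance, the remaining exponent has the law of
$$
z\sum_b\operatorname{tr}(O_bM_b),\qquad M_b=\sum_g\omega_{bg}A_{bg}V_gA_{bg}^\top.
$$
The two summands of $M_b$ occupy disjoint coordinate sets. Hence $\|M_b\|\le1$ and $\|M_b\|_F^2\le\sum_gF_{bg}$, where $F_{bg}$ is the squared Frobenius norm of an $n_{bg}\times n_{bg}$ principal submatrix of $V_g$. By Lemma 2, the expectation of the remaining factor over the $O_b$ is at most
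$$
\exp\Big(\sum_{b,g}\frac{z^2F_{bg}}{2d_b}+Cn^{1/2}\log^{3/2}n\Big).\tag{5}
$$

Each $F_{bg}$ has mean $n_{bg}^2/K_g$, is at most $K$, and is $2\sqrt K$-Lipschitz. By (F2), all of them are within $n^{3/4}$ of their means outside an event of probability $Ce^{-cn^{3/2}}$. Since $z^2/d_b=O(\log n)$, expression (5) is always at most $e^{Cn\log n}$. Its expectation is thus at most $\exp(\Lambda+Cn^{3/4}\log n)$, and $\Lambda$ cancels. ∎

**Many test points.** Let $T=\lfloor n^{4/5}\rfloor$. Draw labels $\mathbf y=(y_1,\dots,y_T)$ uniformly without replacement from $\mathcal S$, and draw one test point from each of these classes. Apply the classifier separately to each point, with the same training set and fresh internal randomness. Let $\mathcal E$ be the event that all $T$ answers are correct.

**Lemma 4.** Under the Gaussian prior, $\Pr(\mathcal E)\le e^{-cT\log K}$ for large $n$.

*Proof.* Let $X$ be the $(n+T)\times d$ data matrix, with columns $x_i$, and put $Z=X(I-\beta)^\top$. A row of $Z$ from class $k$ is $\delta_k^\top$ plus standard Gaussian noise. Given $\mathbf y$, the columns $z_i$ of $Z$ are independent, and
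$$
x_i=z_i+\sum_{l<i}\beta_{il}x_l.
$$

For coordinate $i$ in block $b$, write $\sigma_i^2=\sigma_{b1}^2$. Then
$$
\operatorname{Cov}(z_i\mid\mathbf y)=\Gamma_i+\sigma_i^2E_{\mathbf y},
$$
where $\Gamma_i\succeq I$ does not depend on $\mathbf y$. Here $E_{\mathbf y}$ is the adjacency matrix joining each test row to the $m$ training rows of its class. This graph consists of $T$ disjoint stars. Thus $E_{\mathbf y}$ has rank $2T$, and its nonzero eigenvalues are $\pm\sqrt m$.

Let $X_{<i}$ denote the first $i-1$ columns, and put $C_i=\Gamma_i+\tau_i^2X_{<i}X_{<i}^\top$. Under the law $P_{\mathbf y}$ of $X$ given $\mathbf y$,
$$
x_i\mid X_{<i}\sim\mathcal N(0,C_i+\sigma_i^2E_{\mathbf y}).
$$
Define a reference law $Q$ by the conditionals $\mathcal N(0,C_i)$. It does not depend on $\mathbf y$. Set
$$
R_i=\sigma_i^2C_i^{-1/2}E_{\mathbf y}C_i^{-1/2},\qquad
\mathcal G_{\mathbf y}=\Big\{\tfrac14\sum_i\|R_i\|_F^2\le\vartheta T\log K\Big\}.
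$$

We first show that $P_{\mathbf y}(\mathcal G_{\mathbf y})\ge1-e^{-cn}$. Write $Z=G+U$, where $G$ is the noise matrix. Let $G_j$ consist of its first $j$ columns, and let $\Pi_j$ project onto their span. With probability at least $1-e^{-cn}$, the following all hold.

1. Every $|\beta_{il}|$ is at most $\tau_i\sqrt n$.
2. $\|U\|\le\sqrt{m+1}\|\delta\|\le C\sqrt n\max\sigma_{bg}=o(\sqrt n)$.
3. For all $1\le j\le(1-\eta/2)n$, the least singular value of $G_j$ is at least $c\sqrt n$.
4. For these $j$ and all unit $v\in\operatorname{range}(E_{\mathbf y})$, we have $\|v-\Pi_jv\|^2\le1-j/n+\eta/4$.

Item 1 is a Gaussian tail bound, and items 2 and 3 follow from (F1). For item 4, $\Pi_j$ is a uniformly random projection. Apply (F2) to the centered quadratic form $v^\top(\Pi_j-\frac{j}{n+T}I)v$ on a $1/4$-net of the unit sphere of $\operatorname{range}(E_{\mathbf y})$. The net has size at most $9^{2T}=e^{o(n)}$.

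By item 1, the leading $(i-1)\times(i-1)$ block of $I-\beta$ has norm at most $1+d\sqrt n\,\tau_{i-1}\le\tau_i$. Hence $C_i\succeq I+Z_{<i}Z_{<i}^\top$, and
$$
v^\top C_i^{-1}v\le\min_w\{\|v-Z_{<i}w\|^2+\|w\|^2\}.
$$
Take $j=\min\{i-1,\lfloor(1-\eta/2)n\rfloor\}$ and $w=G_j^+v$, padded with zeros. Items 2–4 give
$$
v^\top C_i^{-1}v\le\rho_i:=(1-i/n)_++\eta
$$
for every unit $v\in\operatorname{range}(E_{\mathbf y})$. The case $i=1$ follows directly from $C_1\succeq I$. Therefore $\|R_i\|_F^2\le2mT\sigma_i^4\rho_i^2$, and
$$
\frac14\sum_i\|R_i\|_F^2\le\frac{Tmr^4}{2n}\left(\int_0^\gamma\big((1-t)_++\eta\big)^2\bar p^2\,dt+o(1)\right).
$$
By (1) and (4), $\mathcal G_{\mathbf y}$ holds.

Now fix $u>0$ with $(1+u)\vartheta<1$. We always have $\|R_i\|\le\sqrt m\,\sigma_i^2=o(1)$. Under $Q$, the conditional $(1+u)$-th moment of the likelihood ratio for column $i$ is
$$
\det(I+R_i)^{-u/2}\det(I-uR_i)^{-1/2}
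\le\exp\Big((1+o(1))\frac{u(1+u)}4\|R_i\|_F^2\Big),
$$
with a deterministic $o(1)$. Since $R_i$ depends only on earlier columns, dividing the $(1+u)$-th powers of the successive likelihood ratios by these bounds and taking products gives a supermartingale. Consequently,
$$
\mathbb E_Q\big[(dP_{\mathbf y}/dQ)^{1+u}\mathbf1_{\mathcal G_{\mathbf y}}\big]\le\exp\big((1+o(1))u(1+u)\vartheta T\log K\big).
$$

If the data have law $Q$ and are independent of $\mathbf y$, all labels are guessed correctly with probability at most $(K_1-T)^{-T}$. Hölder's inequality, applied jointly to the data and labels, now yields
$$
\Pr(\mathcal E)\le e^{-cn}+\exp\left[-uT\log K\left(\frac1{1+u}-\vartheta-o(1)\right)\right].
$$
This proves the lemma, since $T\log K=o(n)$. ∎

We return to (L). The experiment uses at most $m+1$ samples of each class. It can be generated from the matrix in Lemma 3 by a Markov kernel that is the same under both priors. Indeed, draw $m+1$ samples per class conditionally on their normalized sums, draw $\mathbf y$, discard unused samples, and apply $L$. Cauchy–Schwarz and Lemmas 3 and 4 therefore give
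$$
\Pr\nolimits_{\rm H}(\mathcal E)\le\exp(Cn^{3/4}\log n-cT\log K).
$$
In particular, $\Pr_{\rm H}(\mathcal E)^{1/T}\to0$.

Given $\theta$ and the training set, let $a$ be the average accuracy over $\mathcal S$. After at most $T$ classes are removed, the average accuracy over the rest is at least $(a-T/K_1)_+$. Successive conditioning and Jensen's inequality give
$$
\Pr\nolimits_{\rm H}(\mathcal E)\ge\mathbb E_{\rm H}(a-T/K_1)_+^T\ge(\mathbb E_{\rm H}a-T/K_1)_+^T.
$$
Thus $\mathbb E_{\rm H}a\to0$. The Haar prior is supported on $\Theta(\Delta)$, so (L) follows. ∎

### C. Proof of Theorem 1: the upper bound (U)

The classifier uses nested least-squares fits to form a short list of classes, and then makes a nearest-neighbor choice within the list. A trace inequality limits the number of classes on which it can fail.

**The classifier.** Approximate $h_\kappa$ from below by a finite sum
$$
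h=\sum_bh_b\mathbf1_{[0,t_b]},\qquad h_b>0,\quad0<t_b<\min\{1,\gamma\}.
$$
Put
$$
\bar h=\frac1\kappa\int_{\gamma-\kappa}^\gamma h\,dt,\qquad v_h^2=\int_0^1\frac{h(t)^2}{(1-t)^2}dt.
$$
By (3), $v_h^2\le J(\kappa)$, and $\bar h$ can be made arbitrarily close to $J(\kappa)$. Since $\lambda J(\kappa)>1$, we can fix $h$ with $\bar h>v_h/\sqrt\lambda$. Define constants
$$
\varepsilon=\frac{\bar h-v_h/\sqrt\lambda}{5},\qquad
\ell=\frac{v_h}{\sqrt\lambda}+2\varepsilon,\qquad
L_0=\left\lceil\frac{h(0)^2}{\varepsilon^2}\right\rceil,\qquad
\eta_0=\frac{\varepsilon}{2L_0\sqrt{h(0)}}.
$$

Stack the test point as row $0$ above the training points, and center each column. Let $\Pi^{(b)}$ project onto the span of the first $\lfloor t_bn\rfloor$ centered columns. Set
$$
\Phi=\frac n{r^2}\sum_b\frac{h_b}{1-t_b}\Pi^{(b)}.
$$
Let $\mathcal I_k$ be the set of training rows of class $k$, and let $j_k$ be its first element. Compute
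$$
S_k=\frac1m\sum_{j\in\mathcal I_k}\Phi_{0j},\qquad D_k=\Phi_{00}+\Phi_{j_kj_k}-2\Phi_{0j_k}.
$$
Form the list $\mathcal L=\{k:S_k\ge\ell\}$. Output the smallest $k\in\mathcal L$ satisfying
$$
D_k\le\min_{l\in\mathcal L}D_l+\eta_0^2/2.
$$
If the list is empty, output class 1.

This rule is unchanged by translations and invertible lower triangular maps of the features. By Cholesky factorization, we may therefore assume that $\Sigma=I$ and $\sum_k\mu_k=0$. The matrix $\mu=(\mu_1,\dots,\mu_K)$ then satisfies $\mu^\top\mu=r^2(I-\mathbf1\mathbf1^\top/K)$. Define
$$
H=\operatorname{diag}(h(i/n))_{i\le d},\qquad M=r^{-2}\mu^\top H\mu,
$$
so that $0\preceq M\preceq h(0)I$. All estimates below are uniform in $\theta$ and in the test label.

**The scores.** Write $\Pi(X)$ for the projection onto the column span of $X$.

**Lemma 5.** Let $G$ be an $n\times q$ standard Gaussian matrix, where $q/n\to t\in(0,1)$. Let $U$ be deterministic with $\|U\|\le Cr$. For fixed vectors $v,w$ of length at most one, with probability at least $1-n^{-4}$,
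$$
v^\top[\Pi(G+U)-\Pi(G)]w
=\frac{n-q}{(n-1)(n+2)}\left(v^\top UU^\top w-\frac{\|U\|_F^2}{n}v^\top w\right)+O(r^3n^{-3/2}).
$$

*Proof.* Choose a smooth, even, compactly supported function $f$ with $f(0)=0$ and $f=1$ on $[(1-\sqrt t)/2,3]$. Let $F(X)$ be the upper left $n\times n$ block of
$$
f\left(n^{-1/2}\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}\right).
$$
By (F1) and $\|U\|=o(\sqrt n)$, we have $F=\Pi$ at both $G$ and $G+U$ with probability at least $1-e^{-cn}$. Fourier inversion of $f$ and Duhamel's formula bound the $j$-th derivative of $F$, as a multilinear map in operator norm, by $C_jn^{-j/2}$.

The map $G\mapsto v^\top[F(G+U)-F(G)]w$ is therefore $Cr/n$-Lipschitz. By (F2), with probability at least $1-n^{-5}$, it lies within $O(r\sqrt{\log n}/n)=O(r^3n^{-3/2})$ of its mean.

To compute the mean, put $g(x)=\mathbb E\,v^\top F(G+xU)w$. This function is even, and $|g'''|\le Cr^3n^{-3/2}$. Hence
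$$
g(1)-g(0)=g''(0)/2+O(r^3n^{-3/2}).
$$
Differentiating the Gaussian density gives
$$
g''(0)=\mathbb E\big[v^\top F(G)w\,(\langle G,U\rangle^2-\|U\|_F^2)\big].
$$
Replacing $F(G)$ by $\Pi=\Pi(G)$ changes this by an exponentially small amount.

Given $\Pi$, the law of $G$ is invariant under orthogonal maps of its range and under right orthogonal multiplication. Also, $\mathbb E[\|G\|_F^2\mid\Pi]=nq$. It follows that
$$
\mathbb E[\langle G,U\rangle^2\mid\Pi]=(n/q)\operatorname{tr}(\Pi UU^\top).
$$
Thus $g''(0)$ equals $(n/q)\operatorname{Cov}(v^\top\Pi w,\operatorname{tr}(\Pi UU^\top))$ up to an exponentially small error. Finally, for symmetric $R,R'$,
$$
\operatorname{Cov}(\operatorname{tr}\Pi R,\operatorname{tr}\Pi R')
=\frac{2q(n-q)}{n(n-1)(n+2)}\left(\operatorname{tr}RR'-\frac{\operatorname{tr}R\operatorname{tr}R'}n\right).\tag{6}
$$
Rotation invariance and $\operatorname{tr}\Pi=q$ determine the form of (6), and $\Pi_{11}\sim\operatorname{Beta}(q/2,(n-q)/2)$ determines its constant. Substitution proves the lemma. ∎

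Apply the lemma in the $n$-dimensional space $\mathbf1^\perp\subset\mathbb R^{n+1}$, whose projection we denote by $P$. Let $y_j$ be the class of row $j$, and put $y=y_0$. The centered signal matrix has rows $\mu_{y_j}-\mu_y/(n+1)$ and norm at most $\sqrt{m+1}\,r$. Take $v=Pe_j$ and $w=Pe_{j'}$, and use a union bound. With probability tending to one, simultaneously for all $j,j'$,
$$
\Phi_{jj'}=M_{y_jy_{j'}}+\frac n{r^2}N_{jj'}+a_n\mathbf1_{\{j=j'\}}+o(1).\tag{7}
$$
Here $a_n$ does not depend on $j,j'$, and
$$
N=\sum_b\frac{h_b}{1-t_b}\Big(\Pi^{(b)}_{\rm noise}-\frac{\lfloor t_bn\rfloor}{n}P\Big)
$$
is computed from the centered noise alone.

Each entry of $N$ has mean zero and, by (6), variance $O(1/n)$. Since $r^4\asymp n\log n$, equation (7) gives, for each deterministic $k$,
$$
S_k=M_{yk}+o_P(1),\qquad D_k=\rho(y,k)^2+2a_n+o_P(1),\tag{8}
$$
where $\rho(k,l)=(M_{kk}+M_{ll}-2M_{kl})^{1/2}$ is a pseudometric.

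We also need a bound that holds simultaneously for all $k$. Since the projections are nested,
$$
\frac{\operatorname{tr}N^2}{n}\to\sum_{b,b'}h_bh_{b'}\frac{\min(t_b,t_{b'})-t_bt_{b'}}{(1-t_b)(1-t_{b'})}=v_h^2.
$$
Let $e=Pe_0/\|Pe_0\|$. The matrix $N^2$ is a linear combination of $P$ and the nested projections, with bounded coefficients. Hence (6) gives $\|Ne\|^2=v_h^2+o_P(1)$.

By rotation invariance, the component of $Ne$ orthogonal to $e$ has uniform direction in $\mathbf1^\perp\cap e^\perp$. The indicator of $\mathcal I_k$ has length $\sqrt m$ and inner product $O(1/n)$ with $e$. A union bound using (F3) therefore gives
$$
\max_k\sum_{j\in\mathcal I_k}N_{0j}\le(v_h+o_P(1))\sqrt{2m\log K/n}.
$$
Combining this with (1) and (7),
$$
\max_k(S_k-M_{yk})\le v_h/\sqrt\lambda+o_P(1).\tag{9}
$$

Let $\mathcal N_y=\{k:M_{yk}\ge\varepsilon\}$. This deterministic set has at most $L_0$ elements because $\sum_kM_{yk}^2\le h(0)^2$. By (9), $\mathcal L\subseteq\mathcal N_y$ with probability tending to one. Moreover, (8) holds simultaneously on $\mathcal N_y$.

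Call $y$ *strong* if $M_{yy}\ge\ell+\varepsilon$. By (8), a strong test class enters the list and satisfies the distance condition with probability tending to one. Any listed $k$ with $\rho(y,k)>\eta_0$ then fails that condition. Thus:

> If $y$ is strong and $\rho(y,k)>\eta_0$ for every $k<y$, a test point from class $y$ is classified correctly with probability $1-o(1)$.

**Counting the classes.** Join two classes when their $\rho$-distance is at most $\eta_0$. Call a connected component *good* if its smallest element is strong. Each good component contains a class with accuracy $1-o(1)$. It remains to show that there are at least $K-\kappa n$ good components.

Cauchy–Schwarz gives
$$
|M_{yk}-M_{yy}|\le\sqrt{h(0)}\,\rho(y,k),\qquad |M_{kk}-M_{yy}|\le2\sqrt{h(0)}\,\rho(y,k).
$$
A component containing a strong class $y$ has at most $L_0$ elements. Otherwise, it would have $L_0+1$ elements within graph distance $L_0$ of $y$, and the first inequality would put all of them in $\mathcal N_y$. Such a component therefore has $\rho$-diameter at most $L_0\eta_0$, and its diagonal entries $M_{kk}$ differ by at most $\varepsilon$. It follows that every class in a component that is not good satisfies
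$$
M_{kk}\le\ell+2\varepsilon=\bar h-\varepsilon.
$$

Let $\mathcal W\subseteq\mathbb R^K$ consist of the vectors whose coordinates sum to zero on each good component. Its dimension $q_0$ is $K$ minus the number of good components. On the zero-sum vectors supported by a good component $\mathcal C$, the trace of $M$ is
$$
\frac1{|\mathcal C|}\sum_{\substack{k,l\in\mathcal C\\k<l}}\rho(k,l)^2\le\frac{|\mathcal C|-1}{2}(L_0\eta_0)^2\le(|\mathcal C|-1)\varepsilon.
$$
Since $\varepsilon\le\bar h-\varepsilon$, summing over all components gives
$$
\operatorname{tr}(M|_{\mathcal W})\le(\bar h-\varepsilon)q_0.\tag{10}
$$

On the other hand, $\mu/r$ is an isometry on $\mathcal W\cap\mathbf1^\perp$, which has dimension at least $q_0-1$. Since $M\succeq0$, Ky Fan's minimum principle bounds the left side of (10) below by the sum of the $q_0-1$ smallest eigenvalues of $H$. If $q_0\ge\kappa n$, this sum is at least $(\bar h-o(1))q_0$, because $h$ is nonincreasing. This contradicts (10) for large $n$.

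Hence $q_0<\kappa n$, and the error is at most $q_0/K+o(1)\le m\kappa+o(1)$. This proves (U) and Theorem 1. ∎

### D. Proof of Theorem 2

Let $\lambda<\lambda_0$. By Lemma 1, some $\kappa\in(0,1/m)$ satisfies $\lambda J(\kappa)<1$. Any two parameters in $\Theta(\Delta)$ are related by an affine map preserving the labels. Thus the accuracy of an affine-invariant classifier on each class does not depend on $\theta$. Apply (L) to its $\lfloor\kappa n\rfloor$ most accurately classified classes. Their average accuracy tends to zero, so the overall accuracy does too.

Now let $\lambda>\lambda_0$, so that $\gamma<1$. Let $\Pi$ project onto all $d$ centered columns, and take $\Phi=n\Pi/((1-\gamma)r^2)$. The derivations of (8) and (9) apply with $H=I$ and $v_h^2=\gamma/(1-\gamma)=\lambda_0$. Since $M=I-\mathbf1\mathbf1^\top/K$,
$$
S_y=1+o_P(1),\qquad\max_{k\ne y}S_k\le\sqrt{\lambda_0/\lambda}+o_P(1).
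$$
Hence maximizing $S_k$ succeeds with probability tending to one.

This rule is the least-squares classifier. Indeed, the hat matrix of all $n+1$ rows, with an intercept, is $\widetilde\Pi=\Pi+\mathbf1\mathbf1^\top/(n+1)$. Assign response zero to the test row. By the leave-one-out identity, the prediction of indicator $k$ from the training rows is
$$
\frac{\sum_{j\in\mathcal I_k}\Pi_{0j}+m/(n+1)}{1-\widetilde\Pi_{00}}.
$$
The denominator is almost surely positive, so these predictions and the scores $S_k$ have the same maximizer. ∎

### E. Proofs of Corollaries 1 and 2

For $\lambda\ne\lambda_0$, Theorem 1 and Lemma 1 give
$$
\lim P_e^\star<1\quad\Longleftrightarrow\quad\lambda J(1/m)>1.
$$
If $1/m\le\kappa_0$, then $J(1/m)=1/\lambda_0$. By Theorem 2, both limits equal one below $\lambda_0$ and zero above it. If $1/m>\kappa_0$, then $J(1/m)>1/\lambda_0$, and the same two facts give the stated interval. This proves Corollary 1.

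Corollary 2 follows because $J(1/m)=0$ exactly when $1/m\le\gamma-1$. ∎

## VII. Concluding Remarks

An unknown covariance can conceal only a limited number of mutually orthogonal class directions. That number determines the minimax error. When there are more classes than can be concealed, a classifier must break affine invariance to recognize the rest.

The results assume equidistant means and a fixed number of samples per class, and they do not describe the critical point $\lambda=\lambda_0$. The lower bound also holds for any parameter set containing $\Theta(\Delta)$, such as the set with all distances at least $\Delta$. Its prior uses very ill-conditioned covariances, so a bound on the condition number may lead to a smaller limit.
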